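# Hierarchical Federated Learning with Pruning: A Short Convergence Proof and Its Exact Dependence on the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning lets resource-limited clients take part in hierarchical federated learning, but it gives each client its own changing set of active weights. The main theorem of Pervej, Jin and Dai bounds the average masked gradient of their pruning-enabled algorithm (PHFL) by five terms with unspecified constants. We first prove this bound, for arbitrary admissible masks and every step size $\eta\le1/\beta$, by a one-page argument that follows one client at a time. Three of our constants are absolute, and the other two equal $190/(\eta\beta)^2$. We then show that this dependence is optimal. In particular, the theorem is false if its constants are meant to be independent of the step size, and so is the rate derived from it. Finally, we give a corrected rate for small step sizes.

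## I. Introduction

In federated learning (FL), $U$ clients with private losses $f_u:\mathbb R^d\to\mathbb R$ cooperate to minimize
$$f(w):=\sum_{u=1}^U\alpha_uf_u(w),\qquad \alpha_u>0,\quad\sum_u\alpha_u=1.\tag{1}$$
In a wireless network, their models reach the server through several tiers of aggregation. Pervej, Jin and Dai [1] let each client also prune its model before every round of local training.

For $\beta$-smooth losses, $T$ iterations and $\eta\le1/\beta$, their Theorem 1 states that the average squared masked gradient satisfies
$$\theta_{\rm PHFL}\le \mathcal O\Big(\frac{\Delta}{\eta T}\Big)+\mathcal O\Big(\frac{\beta\eta\sigma^2}{U}\Big)+\mathcal O(\beta\eta G^2\varphi_0)+\mathcal O(\delta\beta^2D^2)+\mathcal O\Big(\beta^2\sum_{s=1}^4L_s\Big).\tag{2}$$
The terms, defined in Section III, account for the initial gap, gradient noise, lost uploads, pruning, and drift between tiers.

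The proof in [1] tracks $f$ at a virtual global model, and two of its steps are not valid. It replaces an inner product of two averages by the average of the inner products. It also telescopes $f$ as though pruning did not move the global model. A new proof must therefore also determine in what sense (2) holds.

### A. Related Work

The descent argument for non-convex stochastic gradient descent (SGD) is standard [2]. Stich [3] analyzed local SGD through a virtual average, and Wang *et al.* [4] treated hierarchies by splitting the gradient divergence across tiers. Our Theorem 2 and Lemma 1 follow these methods.

On the pruning side, Lin *et al.* [5] obtained an error of the form $\delta\beta^2D^2$ for an algorithm that keeps a dense model. Mohtashami *et al.* [6] and Deng *et al.* [7] also retain the masked weights, and [7] uses the fact that masked gradients are gradients of a masked objective. Bounds for other federated pruning schemes are stated in [8]–[10], with a pruning term of order $1/\eta$ in [10]. PHFL averages models whose pruned entries are zero. Shulgin and Richtárik [11] studied this kind of averaging and exhibited an irreducible bias on quadratics. Related errors arise when iterates are compressed [12].

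Our main proof borrows two ideas. The sum of the local losses at the local models serves as a potential in decentralized gradient descent [13], and comparing consecutive supports is common in hard thresholding [14]. We know of no earlier correction or second proof of (2). No result from these papers is assumed below.

### B. Our Contributions

- We prove the five-term bound (2) for all $\eta\le1/\beta$, with constants that depend only on $\eta\beta$ (Theorem 1). Each step uses smoothness twice, and the hierarchy enters only through the triangle inequality.
- We do not prove (2) with constants independent of $\eta$, because that statement is false. It fails for two clients that run the algorithm of [1] without noise. Our dependence on $\eta\beta$ is optimal in both affected terms (Theorem 3).
- For small steps, we prove a bound with absolute constants and two additional terms, which vanish for a common fixed mask (Theorem 2). One drift lemma replaces the four lemmas and eight sub-lemmas of [1].

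Section II describes the model, Section III states the bounds, Section IV discusses tightness, and Section V concludes. All proofs are in the supplementary materials.

## II. System Model

### A. Network Model

The clients are the leaves of a tree. Its tiers $s=1,2,3,4$ consist of the virtual clusters (VCs), the small base stations, the macro base stations and the server. As in [1], each node weights its children equally, and $\alpha_u$ is the product of the weights on the path to $u$. The tree need not be balanced.

Tier $s$ aggregates every $K_s:=\kappa_0\cdots\kappa_{s-1}$ iterations, where the $\kappa_i$ are positive integers. We write $K:=K_4$, and $\bar a:=\sum_u\alpha_ua_u$ for any family $(a_u)$.

### B. The PHFL Recursion

All clients start from $z_u^0=w^0$. At time $t$, let $z_u^t$ be the output of client $u$'s last local step, before aggregation overwrites it. Let $z_{u,s}^t$ be the weighted average of these models below $u$'s tier-$s$ ancestor, and put $z_{u,0}^t:=z_u^t$.

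The client receives $w_u^t:=z_{u,s}^t$, where $s$ is the highest tier with $K_s\mid t$, or $s=0$ if there is none. If $\kappa_0\mid t$, it chooses a new mask $m_u^t\in\{0,1\}^d$. Otherwise it keeps its mask. It then prunes and takes a step:
$$x_u^t=m_u^t\odot w_u^t,\qquad z_u^{t+1}=x_u^t-\eta\,\frac{\mathbf 1_u^t}{p_u^t}\,m_u^t\odot g_u^t.\tag{3}$$
Here $g_u^t$ is a stochastic gradient of $f_u$ at $x_u^t$, and $\mathbf 1_u^t$ is a reception indicator with given mean $p_u^t\in(0,1]$. This is the recursion analyzed in [1].

The *lottery-ticket rule* of [1] takes $\rho\ge1$ trial steps from $w_u^t$ and masks the $d_p$ entries that end with the smallest magnitudes. Our upper bounds allow any rule that satisfies the assumptions below.

**Table I. Correspondence with the notation of [1]**

| Here | In [1] |
|---|---|
| $z_u^t,\ x_u^t,\ \bar x^t$ | $\tilde{\mathbf w}_u^t,\ \tilde{\mathbf w}_u^{t,0},\ \tilde{\bar{\mathbf w}}^{t,0}$ |
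| $z_{u,1}^t,\dots,z_{u,4}^t$ | $\bar{\mathbf w}_j^t,\ \bar{\mathbf w}_k^t,\ \bar{\mathbf w}_l^t,\ \bar{\mathbf w}^t$ |
| $\epsilon_1,\dots,\epsilon_4$ | $\epsilon_{\rm vc},\ \epsilon_{\rm sbs},\ \epsilon_{\rm mbs},\ \epsilon$ |
| $\delta,\ \varphi_0,\ \varphi_1$ | $\delta^{\rm th},\ \varphi_{\rm w,0},\ \varphi_{\rm w,L_1}$ |

## III. PHFL: Convergence Analysis

### A. Assumptions

We keep the numbering of [1]. Let $\mathcal F_t$ be the history up to and including the choice of the masks at time $t$.

1. Each loss satisfies $f_u\ge f_{\inf}$ (see Remark 3).
2. Each $\nabla f_u$ is $\beta$-Lipschitz.
3. Given $\mathcal F_t$, the vector $g_u^t$ has mean $\nabla f_u(x_u^t)$ and variance at most $\sigma^2$.
4. Fix $w$ and average the vectors $\nabla f_u(w)$ up the tree. At each tier-$s$ node, the mean squared deviation of the children's values from the node's value is at most $\epsilon_s^2$. As in the supplement of [1], the same holds for the vectors $m_u^t\odot\nabla f_u(w)$.
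5. Given $\mathcal F_t$, the $2U$ variables $g_u^t,\mathbf 1_u^t$ are independent, and $\mathbf 1_u^t$ has mean $p_u^t$.
6. At every point, the stochastic gradient has second moment at most $G^2$. In particular, $\|\nabla f_u\|\le G$.
7. $\mathbb E\|w_u^t\|^2\le D^2$.
8. $\|w_u^t-x_u^t\|^2\le\delta\|w_u^t\|^2$.

### B. Convergence Analysis

For random vectors $a_u^t$, define the mean square
$$\mathsf A[a]:=\frac1T\sum_{t=0}^{T-1}\sum_u\alpha_u\,\mathbb E\|a_u^t\|^2 .$$
The quantities in (2) are
$$\theta_{\rm PHFL}:=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big\|\sum_u\alpha_u\,m_u^t\odot\nabla f_u(\bar x^t)\Big\|^2,\qquad \Delta:=\mathbb Ef(\bar x^0)-f_{\inf},$$
$$L_s:=\mathsf A[z_{\cdot,s}-z_{\cdot,s-1}],\qquad \varphi_0:=\frac1T\sum_{t=0}^{T-1}\sum_u\alpha_u^2\Big(\frac1{p_u^t}-1\Big).$$
Define $\varphi_1$ like $\varphi_0$, with $\alpha_u$ in place of $\alpha_u^2$. We collect the pruning and drift errors in
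$$R:=\delta D^2+L_1+L_2+L_3+L_4 .$$

**Theorem 1.** *When Assumptions 1–3 and 5–8 hold and $0<\eta\le1/\beta$, we have for every $T\ge1$*
$$\theta_{\rm PHFL}\le\frac{16\Delta}{\eta T}+\frac{8\beta\eta\sigma^2}{U}+8\beta\eta G^2\varphi_0+\frac{190}{(\eta\beta)^2}\Big(\delta\beta^2D^2+\beta^2\sum_{s=1}^4L_s\Big).\tag{4}$$

**Remark 1.** For any fixed $c\in(0,1]$, this is (2) with uniform constants on $c/\beta\le\eta\le1/\beta$. The idea of the proof is that a client moving within the support of its mask sees only its masked gradient. We therefore connect two consecutive pruned models through a point that lies in both supports.

**Remark 2.** The proof never uses that the $z_{u,s}^t$ are exact averages. It thus also covers the protocol in [1, Sec. II], where the aggregator applies one indicator per round. There the local steps have $p_u^t=1$, and lost uploads enter through the $L_s$.

**Remark 3.** Assumption 1 of [1] refers to the loss functions in the plural, but displays the inequality only for $f$. If only $f\ge f_{\inf}$ is assumed, (4) holds with the extra term $8G^2/T$, and some extra term is then necessary. Appendix A proves both claims.

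Bound (4) deteriorates as $\eta\beta\to0$. The next result is suited to that regime.

**Theorem 2.** *When Assumptions 1–8 hold and $0<\eta\le1/\beta$,*
$$\theta_{\rm PHFL}\le\frac{2\Delta}{\eta T}+\beta\eta\Big(\sigma^2\sum_u\alpha_u^2+G^2\varphi_0\Big)+10\beta^2R+E_1+E_2,\tag{5}$$
*where*
$$E_1:=\sum_{s=1}^4\epsilon_s^2,\qquad E_2:=\frac{2GD\sqrt\delta}{\eta\kappa_0}.$$
*If all clients use the same mask at each time, $E_1$ can be omitted. If that mask is also constant in time, $E_2$ can be omitted too. In Assumption 1, $f\ge f_{\inf}$ suffices.*

**Remark 4.** The terms $E_1$ and $E_2$ pay for the two invalid steps described in Section I, in that order. On a balanced tree, $\sum_u\alpha_u^2=1/U$. There, (2) holds with absolute constants for a common fixed mask, and in particular without pruning.

It remains to bound the drift, which can be done for all tiers together.

**Lemma 1.** *When Assumptions 2–8 hold and $\eta\le1/(6\sqrt2K\beta)$,*
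$$R\le34(K/\kappa_0)^2\delta D^2+8\eta^2B,\qquad B:=\sum_{s=1}^4K_s^2\epsilon_s^2+K(\sigma^2+G^2\varphi_1).$$

Substituting this into (5) gives the corrected form of [1, Corollary 1].

**Corollary 1.** *When Assumptions 1–8 hold and $0<\eta\le1/(6\sqrt2K\beta)$,*
$$\theta_{\rm PHFL}\le\frac{2\Delta}{\eta T}+\beta\eta\Big(\sigma^2\sum_u\alpha_u^2+G^2\varphi_0\Big)+80\beta^2\eta^2B+340(K/\kappa_0)^2\delta\beta^2D^2+E_1+E_2,$$
*and $E_1,E_2$ can be omitted as in Theorem 2.*

**Remark 5.** Take a balanced tree, reliable links, a common fixed mask and $\eta=\sqrt{U/T}$. For large $T$ and fixed aggregation periods, Corollary 1 gives the rate $\mathcal O(1/\sqrt{UT})+\mathcal O(\delta\beta^2D^2)$ announced in [1].

## IV. Tightness and Discussion

Rescaling the losses and the step size preserves $\eta\beta$, so we may take $\beta=1$.

**Theorem 3.** *Consider instances that satisfy Assumptions 1–8 with $\beta=1$, $\sigma=0$ and $p_u^t\equiv1$.*

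*(a) Let $d\ge2$, $\rho\ge1$ and $0<\eta\le1/(2\kappa_0)$. There is a two-client instance with convex losses and lottery-ticket masks, with $d_p=1$, $\delta=1/d$, $G=1$, $\epsilon_s\le1$, $\Delta\le3/2$ and $D^2=4d\eta^2\kappa_0^2$, such that for every $T$*
$$\theta_{\rm PHFL}=\tfrac12,\qquad R\le6\eta^2\kappa_0^2.$$

*(b) Fix $0<\eta\le1$. If $\theta_{\rm PHFL}\le C_0\Delta/(\eta T)+C_1\delta D^2+C_2\sum_sL_s$ for all these instances and all $T$, then*
$$C_1\ge\frac{3}{5\eta^2},\qquad C_2\ge\frac1{9\eta^2}.$$

**Remark 6.** In part (a), take $\eta=\sqrt{2/T}$ and let $T\to\infty$. Every expression inside $\mathcal O(\cdot)$ in Theorem 1 and Corollary 1 of [1] tends to zero, while $\theta_{\rm PHFL}=1/2$. This happens with $\delta$ fixed. It also happens with $D=1$ fixed, if we choose $d=\lfloor(2\eta\kappa_0)^{-2}\rfloor$. Hence neither statement holds with constants uniform in $\eta$. Part (b) shows that each of the last two terms of (4) needs the factor $(\eta\beta)^{-2}$.

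## V. Conclusion

The five-term bound for PHFL follows from a descent inequality for a single client. Its pruning and drift constants must grow like $(\eta\beta)^{-2}$, since repeated pruning can erase all the progress of a round. With a common fixed mask this obstruction disappears, and the rate announced in [1] is recovered.

## References

[1] M. F. Pervej, R. Jin, and H. Dai, "Hierarchical federated learning in wireless networks: Pruning tackles bandwidth scarcity and system heterogeneity," arXiv:2308.01562.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[3] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[4] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," arXiv:2010.12998.

[5] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," *ICLR*, 2020.

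[6] A. Mohtashami, M. Jaggi, and S. U. Stich, "Masked training of neural networks with partial gradients," *AISTATS*, 2022.

[7] Y. Deng, F. Qiao, and M. Mahdavi, "On the convergence and stability of distributed sub-model training," arXiv:2511.06132.

[8] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," *NeurIPS*, 2023.

[9] X. Liu *et al.*, "Adaptive federated pruning in hierarchical wireless networks," arXiv:2305.09042.

[10] G. Hu, Y. Teng, P. Wu, and S. Ma, "CA-HFP: Curvature-aware heterogeneous federated pruning with model reconstruction," arXiv:2603.12591.

[11] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484.

[12] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv preprint, 2019.

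[13] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

[14] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

## Supplementary Materials

**Additional notation and basic facts.** Shift the losses so that $f_{\inf}=0$. All expectations below are finite by Assumptions 6 and 7. Put
$$v_u^t:=m_u^t\odot\nabla f_u(x_u^t),\qquad h_u^t:=m_u^t\odot\nabla f_u(\bar x^t),\qquad \xi_u^t:=\frac{\mathbf 1_u^t}{p_u^t}\,m_u^t\odot g_u^t-v_u^t.$$
Then $\theta_{\rm PHFL}=\mathsf A[\bar h]$ and $z_u^{t+1}=x_u^t-\eta(v_u^t+\xi_u^t)$.

*Smoothness.* Assumption 2 gives the first inequality below. Choosing $y=x-\nabla f_u(x)/\beta$ and using $f_u\ge0$ gives the second:
$$|f_u(y)-f_u(x)-\langle\nabla f_u(x),y-x\rangle|\le\tfrac\beta2\|y-x\|^2,\qquad\|\nabla f_u(x)\|^2\le2\beta f_u(x).\tag{6}$$

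*Noise.* Given $\mathcal F_t$, the $\xi_u^t$ are independent and centered. Each is the sum of the uncorrelated vectors $m_u^t\odot g_u^t-v_u^t$ and $(\mathbf 1_u^t/p_u^t-1)\,m_u^t\odot g_u^t$. Hence
$$\mathbb E\|\xi_u^t\|^2\le\sigma^2+G^2(1/p_u^t-1).\tag{7}$$

*Distances.* Join $z_{u,0}^t,\dots,z_{u,4}^t$ in a path, and join $x_u^t$ to $w_u^t$, which lies on this path. By Assumptions 7 and 8, the mean squares of these five edges sum to at most $R$. By Cauchy–Schwarz, the difference of any two of the six points has mean square at most $5R$. Since a weighted mean minimizes the weighted squared distance, we may replace the common point $z_{u,4}^t$ by $\bar x^t$ or $\bar z^t$. Thus
$$\mathsf A[x-z],\ \ \mathsf A[x-\bar x],\ \ \mathsf A[z-\bar z]\le5R,\qquad \mathsf A[v-h]\le\beta^2\mathsf A[x-\bar x]\le5\beta^2R.\tag{8}$$

### Appendix A. Proof of Theorem 1

**Step 1: one client, one iteration.** Fix $u$ and drop it from the vectors. Let
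$$y:=m^{t+1}\odot z^{t+1},\qquad a:=y-z^{t+1},\qquad c:=x^{t+1}-y.$$
Both $x^t$ and $z^{t+1}$ are supported on $m^t$, so $y-x^t$ is supported on $m^t$. The vector $c$ is supported on $m^{t+1}$, and $a$ vanishes there. In particular, $\|a\|^2+\|c\|^2=\|x^{t+1}-z^{t+1}\|^2$.

Apply (6) at $x^t$, with $y-x^t=-\eta v^t+(a-\eta\xi^t)$. Because of the supports, $v^t$ can replace the gradient. Expanding gives
$$f_u(y)-f_u(x^t)\le-\eta\Big(1-\frac{\beta\eta}2\Big)\|v^t\|^2+(1-\beta\eta)\langle v^t,a-\eta\xi^t\rangle+\frac\beta2\|a-\eta\xi^t\|^2 .$$
We have $\mathbb E\langle v^t,\xi^t\rangle=0$, as well as
$$\langle v^t,a\rangle\le\tfrac\eta2\|v^t\|^2+\tfrac1{2\eta}\|a\|^2,\qquad \|a-\eta\xi^t\|^2\le2\|a\|^2+2\eta^2\|\xi^t\|^2.$$
Since $\beta\eta\le1$, it follows that
$$\mathbb E[f_u(y)-f_u(x^t)]\le-\frac\eta2\mathbb E\|v^t\|^2+\frac1\eta\mathbb E\|a\|^2+\beta\eta^2\mathbb E\|\xi^t\|^2 .$$

Next apply (6) at $x^{t+1}$, where $v^{t+1}$ can replace the gradient:
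$$f_u(x^{t+1})-f_u(y)\le\langle v^{t+1},c\rangle+\frac\beta2\|c\|^2\le\frac\eta4\|v^{t+1}\|^2+\frac3{2\eta}\|c\|^2 .$$
Adding the last two inequalities yields
$$\frac\eta2\mathbb E\|v^t\|^2-\frac\eta4\mathbb E\|v^{t+1}\|^2\le\mathbb E[f_u(x^t)-f_u(x^{t+1})]+\frac3{2\eta}\mathbb E\|x^{t+1}-z^{t+1}\|^2+\beta\eta^2\mathbb E\|\xi^t\|^2.\tag{9}$$

**Step 2: telescoping.** Sum (9) over $t=0,\dots,T-2$. Add the inequality $\frac\eta2\mathbb E\|v^{T-1}\|^2\le\mathbb Ef_u(x^{T-1})$, which follows from (6). Averaging over the clients and using (8) gives
$$\mathsf A[v]\le\frac4{\eta T}\sum_u\alpha_u\mathbb Ef_u(x_u^0)+\frac{30R}{\eta^2}+4\beta\eta N,\qquad N:=\frac1T\sum_{t=0}^{T-2}\sum_u\alpha_u\mathbb E\|\xi_u^t\|^2.\tag{10}$$

By (6) and Young's inequality,
$$f_u(x_u^0)\le f_u(\bar x^0)+\tfrac1{2\beta}\|\nabla f_u(\bar x^0)\|^2+\beta\|x_u^0-\bar x^0\|^2\le2f_u(\bar x^0)+\tfrac1\eta\|x_u^0-\bar x^0\|^2 .$$
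Together with (8), this gives $\sum_u\alpha_u\mathbb Ef_u(x_u^0)\le2\Delta+5TR/\eta$.

**Step 3: noise.** If $U=1$, then $N\le\sigma^2/U+G^2\varphi_0$ by (7).

If $U\ge2$, the path to each client passes through a node with at least two children, so $\alpha_u\le\frac12$. Since $z_u^{t+1}+\eta\xi_u^t$ is $\mathcal F_t$-measurable,
$$\sum_u\alpha_u\mathbb E\|z_u^{t+1}-\bar z^{t+1}\|^2\ge\eta^2\sum_u\alpha_u\mathbb E\|\xi_u^t-\bar\xi^t\|^2=\eta^2\sum_u\alpha_u(1-\alpha_u)\mathbb E\|\xi_u^t\|^2 .$$
By (8), $N\le10R/\eta^2$.

In either case, (10) becomes
$$\mathsf A[v]\le\frac{8\Delta}{\eta T}+4\beta\eta\Big(\frac{\sigma^2}U+G^2\varphi_0\Big)+\frac{(20+30+40)R}{\eta^2}.$$
Finally, Jensen's inequality and (8) give $\theta_{\rm PHFL}\le\mathsf A[h]\le2\mathsf A[v]+10\beta^2R$. As $\beta\le1/\eta$, this proves (4). ∎

**Proof of Remark 3.** Suppose only $f\ge0$. In Step 2, use $\|v_u^{T-1}\|\le G$. At $t=0$ and $t=T-1$, use
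$$|f_u(x_u^t)-f_u(\bar x^t)|\le G\|x_u^t-\bar x^t\|\le\tfrac\eta4G^2+\tfrac1\eta\|x_u^t-\bar x^t\|^2.$$
The endpoint terms then total at most $\Delta+\eta G^2+5TR/\eta$. This adds $8G^2/T$ to (4).

For necessity, take two clients, $T=1$, $f_1(w)=-f_2(w)=\sin w[1]$ and $w^0=(0,0,1,0,\dots,0)$, where $w[i]$ denotes coordinate $i$. Let client $u$ mask coordinate $u$, with exact gradients and reliable links. Then $\theta_{\rm PHFL}=1/4$, while $\Delta=L_s=0$ and $\delta=1/d$ is arbitrarily small. ∎

### Appendix B. Proof of Theorem 2

Let $b_u^t:=\nabla f_u(\bar x^t)-h_u^t$, so that $\nabla f(\bar x^t)=\bar h^t+\bar b^t$. Apply smoothness of $f$ to $\bar z^{t+1}=\bar x^t-\eta(\bar v^t+\bar\xi^t)$. Using $\beta\eta\le1$ and $\|\bar v\|^2-2\langle\bar h,\bar v\rangle=\|\bar v-\bar h\|^2-\|\bar h\|^2$, we get
$$\mathbb E\|\bar h^t\|^2\le\frac2\eta\mathbb E[f(\bar x^t)-f(\bar z^{t+1})]+\beta\eta\sum_u\alpha_u^2\mathbb E\|\xi_u^t\|^2+\mathbb E\|\bar v^t-\bar h^t\|^2-2\,\mathbb E\langle\bar b^t,\bar v^t\rangle.\tag{11}$$

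The last term vanishes for a common mask. In general, write $\operatorname{Var}(a):=\sum_u\alpha_u\|a_u-\bar a\|^2$ and suppress $t$. Since $\langle b_u,v_u\rangle=0$,
$$-2\langle\bar b,\bar v\rangle=2\sum_u\alpha_u\langle b_u-\bar b,v_u-\bar v\rangle\le\tfrac12\operatorname{Var}(b+v)\le\operatorname{Var}(b+h)+\operatorname{Var}(v-h).$$
Splitting the variance across tiers and using Assumption 4 gives $\operatorname{Var}(b+h)\le E_1$.

For the first term of (11),
$$\sum_{t=0}^{T-1}\mathbb E[f(\bar x^t)-f(\bar z^{t+1})]\le\Delta+\sum_{t=1}^{T-1}\mathbb E[f(\bar x^t)-f(\bar z^t)].$$
Aggregation preserves the mean, so $\bar z^t=\bar w^t$. Also $x_u^t=w_u^t$ unless $\kappa_0\mid t$. The last sum therefore has at most $T/\kappa_0$ nonzero terms. Each is at most $G\,\mathbb E\|\bar x^t-\bar w^t\|\le GD\sqrt\delta$. For a common fixed mask, $x_u^t=w_u^t$ for all $t\ge1$, and the sum vanishes.

Averaging (11) over $t$ and applying (7) and (8) proves (5). ∎

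### Appendix C. Proof of Lemma 1

Give families $a=(a_u)$ the norm $\|a\|_\alpha^2:=\sum_u\alpha_u\|a_u\|^2$. Let $P_0:=I$, and let $P_s$ average within each tier-$s$ subtree. These are nested orthogonal projections. Hence the $Q_s:=P_{s-1}-P_s$ are mutually orthogonal projections, and $L_s=\mathsf A[Q_sz]$.

We have $Q_sw^t=0$ if $K_s\mid t$, and $Q_sw^t=Q_sz^t$ otherwise. Also $Q_sz^0=0$. For $t\ge1$, let $t_0$ be the largest multiple of $K_s$ strictly below $t$. Then
$$Q_sz^t=\sum_{\tau=t_0}^{t-1}Q_s\big[(x^\tau-w^\tau)-\eta h^\tau-\eta(v^\tau-h^\tau)-\eta\xi^\tau\big].$$
The sum has at most $K_s$ indices, and at most $K_s/\kappa_0$ of them have $x^\tau\ne w^\tau$. Assumption 4 gives $\|Q_sh^\tau\|_\alpha\le\epsilon_s$, and the $Q_s\xi^\tau$ are martingale differences. By Cauchy–Schwarz,
$$\tfrac14\mathbb E\|Q_sz^t\|_\alpha^2\le(K/\kappa_0)^2\delta D^2+\eta^2K_s^2\epsilon_s^2+\eta^2\sum_{\tau=t_0}^{t-1}\mathbb E\Big[K\|Q_s(v^\tau-h^\tau)\|_\alpha^2+\|Q_s\xi^\tau\|_\alpha^2\Big].$$

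Average over $t$, noting that each $\tau$ occurs at most $K$ times. Then sum over $s$, using $\sum_s\|Q_sa\|_\alpha^2\le\|a\|_\alpha^2$, and add $\delta D^2$. By (7) and (8),
$$R\le17(K/\kappa_0)^2\delta D^2+4\eta^2B+20\eta^2K^2\beta^2R .$$
Since $20\eta^2K^2\beta^2\le20/72<1/2$, the lemma follows. ∎

### Appendix D. Proof of Theorem 3

Let $\psi(r):=\int_r^\infty\min\{1,(2-q)_+\}\,dq$. This function is nonnegative, convex and $1$-smooth. It satisfies $|\psi'|\le1$, $\psi(0)=3/2$, and $\psi'=-1$ on $(-\infty,1]$. In each example, all clients belong to one VC and use exact gradients. Assumptions 1–6 hold with $f_{\inf}=0$, $\epsilon_1=G$ and $\epsilon_2=\epsilon_3=\epsilon_4=0$. Moreover, $L_2=L_3=L_4=0$.

**Part (a).** Let $f_u(w):=\psi(w[u])$ for $u=1,2$. Put $a:=\eta\kappa_0\le\frac12$ and
$$w^0:=(a,a,2a,\dots,2a).$$
The trial steps of client $u$ increase coordinate $u$ and change nothing else. The other of the first two coordinates is then the unique smallest, and it is pruned.

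The clients therefore start from $(a,0,2a,\dots)$ and $(0,a,2a,\dots)$. After $\kappa_0$ steps, they hold $(2a,0,2a,\dots)$ and $(0,2a,2a,\dots)$. The average of these is $w^0$, so every round repeats the first.

At all times $\bar h^t=(-\frac12,-\frac12,0,\dots,0)$, so $\theta_{\rm PHFL}=\frac12$. Pruning removes $a^2\le\|w^0\|^2/d$, which verifies Assumption 8. All coordinates lie in $[0,2a]$, so $D^2=4a^2d$ is valid, $\Delta\le\frac32$ and $L_1\le2a^2$. Thus $R\le6a^2$.

**Part (b), the pruning term.** Take one client, $\kappa_0=1$, $d=3$, $f(w):=\psi(w[1])+\psi(w[2])$ and $w^0:=(\eta,0,2\eta)$. Mask coordinate 1 at even times and coordinate 2 at odd times.

Then $x^t=(0,0,2\eta)$ for all $t$, so $\theta_{\rm PHFL}=1$ and $L_1=0$. Assumptions 7 and 8 hold with $D^2=5\eta^2$ and $\delta=\frac13$. Letting $T\to\infty$ gives $C_1\ge3/(5\eta^2)$.

**Part (b), the drift term.** Take two clients, $\kappa_0=1$, $d\ge3$, $w^0:=(0,0,\eta,0,\dots,0)$ and
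$$f_1(w):=\psi(w[1]),\qquad f_2(w):=\tfrac12\psi(-w[1]).$$
Client 1 masks coordinate 1 at even times. In every other case, the client masks coordinate 2, which stays zero.

From an even time, the first coordinates move from $0$ to $0$ and $-\eta/2$, with average $-\eta/4$. From an odd time, they move to $\pm3\eta/4$, with average $0$. Hence $\|\bar h^t\|^2=\frac1{16}$ for all $t$, and $L_1\le9\eta^2/16$.

Only zero entries are ever pruned, so $\delta=1/d$ and $D^2=2\eta^2$ are valid. Letting $T\to\infty$ and $d\to\infty$ gives $C_2\ge1/(9\eta^2)$. ∎
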